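# Can Richer Features Save Convex Losses from Random Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting, logistic regression and support vector machines all train a classifier by minimizing a convex loss. Long and Servedio showed that random label flips can reduce such a classifier to chance accuracy, even when the clean data are separable with a margin. However, their construction fixes both a linear model and the amount of regularization. This paper shows that neither richer features nor data-dependent regularization removes the failure. Each convex margin loss has one critical noise rate, which is zero whenever the loss is bounded below. If the noise has exactly that rate, the linear model succeeds. At every other positive rate, learning halfspaces with margin $\gamma$ requires $\exp(\Omega(1/\gamma))$ features, however they are designed and even if an oracle chooses the regularization. Above the critical rate, the error is arbitrarily close to $1/2$ at every round of boosting, and for exponentially long under kernel gradient descent. In this regime we also show that the number of features needed for any concept class is polynomially equivalent to its approximate rank.

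## 1 Introduction

Convex loss minimization is the standard way to train a classifier, and random classification noise is the simplest model of imperfect labels (Angluin & Laird, 1988). In this model, each label is flipped independently with probability $\eta<1/2$. Large-margin halfspaces remain efficiently learnable under such noise (Bylander, 1994). Yet Long & Servedio (2010) proved that every convex potential booster can be driven to error $1/2$ on a separable problem in the plane.

However, that example leaves three ways out. The first is to tune the regularization. Long & Servedio (2010) fix the norm bound before seeing the data, and leave open whether adapting it helps. The second is to change the loss. Van Rooyen et al. (2015) allow losses that are unbounded below, and Long & Servedio (2022) ask which potentials combine robustness with accuracy. The third is to enlarge the model. Mansour et al. (2023) attribute the failure to linear separators and show that richer models solve the original example. A universal kernel even solves any fixed problem, given enough data and a large enough norm (Zhang, 2004). These possibilities lead to one question:

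> ***Can a convex loss tolerate random label noise with a feature map of reasonable size, if its regularization is tuned perfectly?***

In this work, we answer the question for every convex margin loss with a negative derivative at zero. The learner may add arbitrary features or an arbitrary kernel to the linear model. We then construct a single distribution on which the whole regularization path fails.

In particular, **Theorem 3.3** shows that a loss tolerates at most one noise rate in $(0,1/2)$ unless the model is exponentially large. **Theorem 3.4** identifies what a model needs in order to work above that rate: it must approximate the target uniformly. We make three contributions.

1. We prove an exponential lower bound under random classification noise for arbitrary enlargements of the linear model.
2. The bound holds simultaneously over norm bounds and stopping times. This answers the question of Long & Servedio (2010) on adaptive regularization.
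3. We characterize the required number of features by approximate rank, and the required depth of boosted trees by approximate degree.

## 2 Preliminaries on Convex Losses

Let $X$ be a finite domain, $f:X\to\{\pm1\}$ a target, and $\mathcal D$ a distribution on $X$. A *loss* is a convex function $\phi:\mathbb R\to\mathbb R$ that is differentiable at $0$ with $\phi'(0)<0$. Throughout, $0<\eta<1/2$.

**Definition 2.1 (Noisy risk and clean error).** *For a predictor $h:X\to\mathbb R$, let*
$$
\psi(z)=(1-\eta)\phi(z)+\eta\phi(-z),\qquad L(h)=\mathbb E_{\mathcal D}\,\psi(fh),\qquad \operatorname{err}(h)=\mathcal D(fh\le0).
$$

Thus $L$ is the expected loss on noisy labels. The learner has exact access to $L$, so sampling error plays no part in the failures below. Our lower bounds count only strictly negative margins, so they do not depend on how ties are broken.

**Definition 2.2 (Critical noise rate).** *The asymptotic slopes and the critical rate of $\phi$ are*
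$$
S_+=\max\Big\{0,\lim_{z\to\infty}\frac{-\phi(z)}{z}\Big\},\qquad S_-=\lim_{z\to\infty}\frac{\phi(-z)}{z},\qquad \eta_\phi=\frac{S_+}{S_++S_-},
$$
*with $\eta_\phi=0$ if $S_-=\infty$.*

Convexity gives $S_+\le|\phi'(0)|\le S_-$, so $\eta_\phi\in[0,1/2]$. If $\eta_\phi>0$, the slope of $\psi$ at $+\infty$ is $(S_++S_-)(\eta-\eta_\phi)$. If $\eta_\phi=0$, that slope is positive, possibly infinite. Hence $\psi(z)\to\infty$ as $z\to\infty$ exactly when $\eta>\eta_\phi$.

**Uniform approximation.** For a linear space $V\subseteq\mathbb R^X$, write $\operatorname{dist}(f,V)=\min_{g\in V}\|f-g\|_\infty$. The *approximate rank* $\operatorname{rk}(\mathcal F)$ of a class $\mathcal F$ is the least dimension of a space within distance $1/3$ of every $f\in\mathcal F$. The *approximate degree* $\widetilde{\deg}(f)$ of a function on $\{\pm1\}^n$ is the least degree of a polynomial within $1/3$ of it everywhere. This degree is $\Theta(n)$ for majority (Paturi, 1992) and $\Theta(\sqrt n)$ for OR (Nisan & Szegedy, 1994).

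## 3 When Does a Convex Loss Tolerate Label Noise?

### 3.1 Models and Training Procedures

Our hard targets on $X=\{\pm1\}^n$ are *majorities of literals*. These are the functions $\operatorname{sign}(\sum_{i\in I}\omega_ix_i)$ with $|I|$ odd and $\omega_i\in\{\pm1\}$. We consider two ways to enlarge the linear model.

**Definition 3.1 (Dictionary model).** *A dictionary is a finite set $\mathcal H$ of functions $X\to[-1,1]$ that contains the $n$ coordinates. Its ball of radius $R$ is $B_R=R\cdot\operatorname{conv}(\pm\mathcal H)$.*

**Definition 3.2 (Kernel model).** *Fix $\kappa\in(0,1]$. A kernel model has $K(x,x')=\kappa\langle x,x'\rangle/n+K'(x,x')$, where $K'$ is any positive semidefinite kernel and $K(x,x)\le1$. With $\Phi$ its feature map, $B_R=\{\langle w,\Phi(\cdot)\rangle:\|w\|\le R\}$.*

Every majority of literals is separated by an element of $B_1$. The margin is at least $1/n$ for dictionaries and at least $\sqrt\kappa/n$ for kernels.

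We study three training procedures.

- **Regularized minimization** returns any minimizer of $L$ over $B_R$.
- **Boosting** starts at zero, picks the steepest descent direction in $\pm\mathcal H$, and performs an exact line search. Later rounds may make any update in $\operatorname{span}\mathcal H$ that does not increase $L$.
- **Kernel gradient descent** applies when $\phi'$ is $\Lambda$-Lipschitz. It starts at $w_0=0$ and uses a fixed step size $\alpha\le1/\Lambda$. Iterate $i$ has training time $\tau=i\alpha$.

### 3.2 Analyzing Training via a Decoy

We place most of the probability on positive and negative examples whose average features nearly coincide. A predictor can separate these two groups substantially only by taking very large margins on a third, rare group. When $\eta>\eta_\phi$, the flipped labels in the rare group make this expensive. When $\eta<\eta_\phi$, the norm constraint limits those margins instead.

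We then tilt the distribution so that a simple *decoy* function is correlated with the label. Following the decoy lowers the loss more than separating the classes does. Training therefore follows the decoy and inherits its mistakes.

### 3.3 Main Guarantees

For $\eta\ne\eta_\phi$, define the error floor
$$
\operatorname{err}_*=\begin{cases}1/2,&\eta>\eta_\phi,\\[2pt] \dfrac{\eta_\phi-\eta}{1-2\eta},&\eta<\eta_\phi.\end{cases}
$$

**Theorem 3.3 (A convex loss tolerates at most one noise rate).** *Fix $\phi$, $\eta$, $\kappa$ and $\epsilon>0$.*

*(a) Suppose $\eta=\eta_\phi$. In either model, if some $g\in B_1$ has $fg\ge\gamma>0$ on the support of $\mathcal D$, then every minimizer $h$ over $B_R$ satisfies*
$$
\operatorname{err}(h)\le\frac{\psi(0)-\psi(R)}{|\psi'(0)|\,\gamma R},
$$
*and this bound tends to zero as $R\to\infty$.*

*Suppose instead that $\eta\ne\eta_\phi$. There is $c=c(\phi,\eta,\kappa,\epsilon)>0$ such that the following hold for all large $n$.*

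*(b) For every dictionary with $|\mathcal H|\le e^{cn}$, there are a majority of literals $f$ and a distribution $\mathcal D$ such that*
$$
\operatorname{err}(h)\ge\operatorname{err}_*-\epsilon,\qquad \inf_{\theta\in\mathbb R}\operatorname{err}(h-\theta)\ge\tfrac12\operatorname{err}_*-\epsilon
$$
*for every $R>0$ and every minimizer $h$ over $B_R$. If $\eta>\eta_\phi$, both bounds also hold for every minimizer over $\operatorname{span}\mathcal H$ and after every round of boosting.*

*(c) For every kernel model, there are a majority of literals $f$ and a distribution $\mathcal D$ such that $\operatorname{err}(h)\ge\operatorname{err}_*-\epsilon$ for every $0<R\le e^{cn}$ and every minimizer $h$ over $B_R$. If $\eta>\eta_\phi$ and $\phi'$ is Lipschitz, this also holds for every gradient descent iterate with $0<\tau\le e^{cn}$.*

The next theorem treats arbitrary targets. Let $m_\epsilon(\mathcal F)$ be the least dimension of a space $V\ni1$ such that, for every $f\in\mathcal F$ and every $\mathcal D$, all minimizers of $L$ over $V$ have error at most $\epsilon$.

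**Theorem 3.4 (Noise tolerance and uniform approximation).** *Fix $\phi$, $\eta>\eta_\phi$ and $\epsilon\in(0,1/2)$. There are $C,\delta>0$, depending only on these parameters, such that the following hold for every finite $X$, target $f$ and linear space $V\ni1$.*

*(a) For every $\mathcal D$, every minimizer of $L$ over $V$ has error at most $C\operatorname{dist}(f,V)$.*

*(b) If $\operatorname{dist}(f,V)\ge1-\delta$, there is a distribution on which every $h\in V$ with $L(h)\le\min_{t\in\mathbb R}L(t\cdot1)+\delta$ has error at least $1/2-\epsilon$.*

*(c) Every class $\mathcal F$ satisfies $\operatorname{rk}(\mathcal F)^{1/C}\le m_\epsilon(\mathcal F)\le(1+\operatorname{rk}(\mathcal F))^C$.*

The proofs are in Appendices A and B.

**Interpretation.** Without noise, a model only has to match the sign of the target. Above the critical rate, it must also do so with values of comparable size across the domain. That requirement can be exponentially more costly.

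> **Main takeaways**
>
> 1. Two asymptotic slopes determine the only noise rate that a convex loss can handle efficiently on all large-margin problems.
> 2. One distribution defeats all the stated radii and stopping times, so even clean validation data cannot select a good one.
> 3. Above the critical rate, reaching error $0.49$ and reaching error $0.01$ take the same number of features, up to a polynomial.

**Remarks.** The bound $e^{cn}$ in Theorem 3.3(b) is optimal for these targets, up to the value of $c$. Take the dictionary of all majorities of literals, which has at most $3^n$ elements. A multiple of $f$ then minimizes the loss pointwise over $B_R$, so every minimizer has zero error.

Theorem 3.4 also links random noise to adversarial noise. Suppose a feature map with an intercept lets the logistic loss reach error $0.49$ under $1\%$ noise on every distribution. By part (b) and Lemma A.1, products of a constant number of its features approximate every target to any fixed accuracy. The $L_1$ regression algorithm of Kalai et al. (2008) then learns the class agnostically.

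## 4 Consequences for Standard Methods

### 4.1 Common Losses

The table evaluates Theorem 3.3 on familiar losses. Here $\phi_{\log}(z)=\log(1+e^{-z})$ and $0<\eta_0<1/2$.

| Loss | $\eta_\phi$ | Error floor |
|---|---|---|
| Logistic, exponential, hinge, squared, or any loss bounded below | $0$ | $1/2$ at every positive rate |
| Corrected logistic, $(1-\eta_0)\phi_{\log}(z)-\eta_0\phi_{\log}(-z)$ | $\eta_0$ | $1/2$ if $\eta>\eta_0$, and $\frac{\eta_0-\eta}{1-2\eta}$ if $\eta<\eta_0$ |
| Unhinged, $1-z$ | $1/2$ | $1/2$ at every rate |

The second row is the correction of Natarajan et al. (2013), up to scale. It succeeds when $\eta_0$ is the true rate. Any fixed underestimate of the rate restores chance-level error on problems with a sufficiently small margin.

### 4.2 Boosted Decision Trees

Gradient boosting starts from the best constant and adds shallow trees (Friedman, 2001). With line search, with or without shrinkage, the risk never increases.

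**Corollary 4.1 (Required tree depth).** *Fix $\phi$, $\eta>\eta_\phi$ and $\epsilon\in(0,1/2)$. There are $c,C>0$ such that the following hold for every $f:\{\pm1\}^n\to\{\pm1\}$.*

*If $k<c\,\widetilde{\deg}(f)$, there is a distribution on which every linear combination of depth-$k$ trees with risk at most that of the best constant has error at least $1/2-\epsilon$.*

*If $k\ge C\,\widetilde{\deg}(f)$, every risk minimizer among such combinations has error at most $\epsilon$, on every distribution.*

Depth one suffices to boost a disjunction or a majority without noise. With $1\%$ noise and the logistic loss, the required depths are $\Theta(\sqrt n)$ and $\Theta(n)$, however many trees are used.

## 5 Related Works

**Convex losses under random noise.** The negative result of Long & Servedio (2010) was extended to the unhinged loss by Long & Servedio (2022), and to asymmetric proper losses by Mansour et al. (2023). These results concern a specified linear representation. Our rare group plays the role of their large-margin example. Positive results match the algorithm or loss to the noise rate (Bylander, 1994; Natarajan et al., 2013; Diakonikolas et al., 2019), and Theorem 3.3(a) is a general form of that known principle. Branching-program boosters also tolerate noise (Kalai & Servedio, 2005), but build their model adaptively.

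**Lower bounds for arbitrary features.** The closest earlier work is Daniely et al. (2014), who bound the agnostic approximation ratio of convex losses over arbitrary kernels. They also combine an imbalanced group near the boundary with a rare group that restrains the predictor. Their rare group carries uniformly random labels while the remaining labels are clean, so their noise depends on the input. Ours has the same rate everywhere. Klivans & Sherstov (2010) use approximate rank to limit the regression approach to agnostic learning. Theorem 3.4 shows that the same quantity governs uniform noise. Lemma A.3 applies the pattern matrix method of Sherstov (2011).

**Early stopping.** Early stopping can be effective on structured data, such as Gaussian mixtures (Buna et al., 2026). Im & Li (2026) obtain guarantees under label noise by bounding how far the decision boundary moves from its initial direction in finite time. We use a drift bound of this kind for the early iterates in Theorem 3.3(c), where the initial direction is the decoy.

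## 6 Conclusion

A convex margin loss handles at most one noise rate efficiently on large-margin problems. At other rates, subexponentially many extra features and perfectly tuned regularization still leave a constant error. For losses bounded below, that error approaches chance, and approximate rank determines the model size needed to remove it.

**Limitations and future work.** The results are worst-case statements about population risk, and the constants depend on the loss and the noise rate. They do not cover non-convex losses, losses chosen as a function of the margin, or learned features that leave a fixed span. The bound for tuned thresholds is proved only for dictionaries. For $\eta<\eta_\phi<1/2$, we do not know whether the error floor can be raised.

## References

- Angluin, D., and Laird, P. (1988). Learning from noisy examples. *Machine Learning*.
- Buna, A., Liu, S. X., and Rebeschini, P. (2026). Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
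- Bylander, T. (1994). Learning linear threshold functions in the presence of classification noise. *COLT*.
- Daniely, A., Linial, N., and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. *COLT*.
- Diakonikolas, I., Gouleakis, T., and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.
- Friedman, J. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics*.
- Im, S., and Li, S. (2026). How well can preference optimization generalize under noisy feedback? *TMLR*.
- Kalai, A., Klivans, A., Mansour, Y., and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*.
- Kalai, A., and Servedio, R. (2005). Boosting in the presence of noise. *JCSS*.
- Klivans, A., and Sherstov, A. (2010). Lower bounds for agnostic learning via approximate rank. *Computational Complexity*.
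- Long, P., and Servedio, R. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*.
- Long, P., and Servedio, R. (2022). The perils of being unhinged. *Neural Computation*. arXiv:2112.04590.
- Mansour, Y., Nock, R., and Williamson, R. (2023). Random classification noise does not defeat all convex potential boosters irrespective of model choice. *ICML*.
- Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
- Nisan, N., and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*.
- Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *STOC*.
- Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory A*.
- Sherstov, A. (2011). The pattern matrix method. *SIAM Journal on Computing*.
- van Rooyen, B., Menon, A., and Williamson, R. (2015). Learning with symmetric label noise: The importance of being unhinged. *NeurIPS*.
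- Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*.

## Appendix A: Proof of Theorem 3.3

Shift and scale $\phi$ so that $\psi(0)=0$ and $\psi'(0)=-1$. This preserves minimizers and changes training time by a constant factor. Convexity gives $\psi(z)\ge-z$.

**Lemma A.1 (Amplification).** *For $\delta,\delta'\in(0,1)$ there is an integer $J$ with the following property. If $1\in V$ and $\operatorname{dist}(f,V)\le1-\delta$, then $\operatorname{dist}(f,V^J)\le\delta'$. Here $V^J$ is the span of all $J$-fold products from $V$, and $\dim V^J\le(\dim V)^J$.*

**Proof.** By the Weierstrass theorem, some polynomial is within $\delta'$ of the sign function on $[-2,-\delta]\cup[\delta,2]$. Let $J$ be its degree, and compose it with a best approximation to $f$. ∎

A *$\rho$-witness* for $f$ is a triple of distributions $(\mu_+,\mu_-,Q)$ with $\mu_\pm$ supported on $\{f=\pm1\}$. Its *residual* is the linear functional
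$$
r(g)=\mathbb E_{\mu_+}g-\mathbb E_{\mu_-}g-\rho\,\mathbb E_Q[fg].
$$

**Lemma A.2 (Exact witness).** *If $1\in V$ and $\operatorname{dist}(f,V)\ge1-\delta>0$, there is a $\rho$-witness with $0\le\rho\le2\delta$ whose residual vanishes on $V$.*

**Proof.** By $\ell_1$–$\ell_\infty$ duality, there is $\sigma\in\mathbb R^X$ orthogonal to $V$ with $\|\sigma\|_1=1$ and $\langle\sigma,f\rangle\ge1-\delta$. Put $\nu=\sigma f$, and let $N$ be the mass of its negative part. The total mass of $\nu$ is $1-2N$, so $N\le\delta/2$.

Since $\langle\sigma,1\rangle=0$, each class has $\nu$-mass $1/2-N>0$. The positive part of $\nu$ therefore has mass in $(0,1/2]$ on each class. Normalize these two pieces to obtain $\mu_+$ and $\mu_-$. Then $\mu_++\mu_--2\nu$ is nonnegative and has mass $4N$. Write it as $\rho Q$ with $\rho=4N$, taking $Q$ arbitrary if $N=0$. The residual is $r(g)=2\langle\sigma,g\rangle$. ∎

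**Lemma A.3 (Witness against any feature map).** *For $\rho_0\in(0,1)$ there is $c_1>0$ such that the following holds for all large odd $\ell$. For every map $\Psi$ from $\{\pm1\}^{2\ell}$ to a Euclidean space, some majority of $\ell$ literals has a $\rho$-witness with $0\le\rho\le\rho_0$ and*
$$
\|r(\Psi)\|^2\le9e^{-c_1\ell}\,\mathbb E_{\rm unif}\|\Psi\|^2 .
$$
*Moreover, $\mu_+$ and $\mu_-$ are mixtures of uniform distributions on $\ell$-dimensional subcubes.*

**Proof.** Paturi's bound and Lemma A.1 give an integer $k=\Omega_{\rho_0}(\ell)$ such that $\mathrm{MAJ}_\ell$ has distance at least $1-\rho_0/2$ from the polynomials of degree at most $k$. Take the witness on $\{\pm1\}^\ell$ from Lemma A.2. Let $r_T$ be its residual at the monomial $\xi^T=\prod_{i\in T}\xi_i$. Then $|r_T|\le3$, and $r_T=0$ for $|T|\le k$.

Split the coordinates of $y\in\{\pm1\}^{2\ell}$ into $\ell$ pairs. Independently and uniformly, choose an index $j(i)$ from pair $i$ and a sign $\omega_i$. Put $\xi_i=\omega_iy_{j(i)}$ and $f(y)=\mathrm{MAJ}_\ell(\xi)$. Lift the witness by making the unselected coordinates uniform. The Fourier expansion of $\Psi$ gives
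$$
r(\Psi)=\sum_{|T|>k}r_T\,\omega^T\,\widehat\Psi(j(T)).
$$
Averaging the squared norm over $\omega$ removes the cross terms. A fixed set $I$ of coordinates has the form $j(T)$ with probability at most $2^{-|I|}$. Parseval's identity now gives $\mathbb E_{j,\omega}\|r(\Psi)\|^2\le9\cdot2^{-k}\,\mathbb E_{\rm unif}\|\Psi\|^2$. Some choice of $(j,\omega)$ meets this bound. ∎

**The hard distribution.** Assume $\eta\ne\eta_\phi$ and $0<\epsilon<1/2$. Let $s:X\to\{\pm1\}$ be a decoy. Let $P_+,P_-,Q$ be distributions such that $fs=\pm1$ on the support of $P_\pm$. For $\rho\ge0$, put
$$
\bar r(h)=\mathbb E_{P_+}[fh]+\mathbb E_{P_-}[fh]-\rho\,\mathbb E_Q[fh].
$$
When $s\equiv1$ and $P_\pm=\mu_\pm$, this is the residual $r(h)$. For $0<\beta\le\epsilon$, define
$$
q=(1-\epsilon)\operatorname{err}_*,\qquad p=1-q,\qquad \mathcal D=\frac{pP_++qP_-+\beta Q}{1+\beta}.\tag{1}
$$
It suffices to prove
$$
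P_-(fh\ge0)\le\epsilon.\tag{2}
$$
Indeed, (2) gives $\mathcal D(fh<0)\ge(1-\epsilon)^3\operatorname{err}_*\ge\operatorname{err}_*-2\epsilon$, and we can then halve $\epsilon$.

**Lemma A.4 (Low risk forces agreement with the decoy).** *There are $b\in(0,\infty]$, $c_0\in(0,1]$ and $C_0>0$, depending only on $(\phi,\eta,\epsilon)$, with the following property. If $\rho\le c_0\beta$, then for every $h$ and every finite $t\in(0,b]$,*
$$
P_-(fh\ge0)\le C_0\left(\beta+\frac{(L(h)-L(ts))_++|\bar r(h)|+\Delta_t(h)}{t}\right).
$$
*Here $\Delta_b(h)=0$, and for $t<b$,*
$$
\Delta_t(h)=\beta\|h\|_\infty+\mathbb E_{P_+}(sh-t)_++\mathbb E_{P_-}(sh-t)_+ .
$$
*If $\eta<\eta_\phi$, then $b=\infty$. If $\eta>\eta_\phi$, then $b$ is a finite minimizer of $G(t)=p\psi(t)+q\psi(-t)$.*

**Proof.** For a multiplier $\lambda>0$, set $F_+(z)=p\psi(z)+\lambda z$ and $F_-(z)=q\psi(z)+\lambda z$. We first choose $\lambda$, $b$ and $c_2>0$ so that:

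- $F_+$ is nonincreasing up to $b$, and $F_-$ is nondecreasing from $-b$ onward;
- $F_-(-t)\le-c_2t$ for all finite $t\in(0,b]$;
- if $b<\infty$, then $\pm b$ is a global minimizer of $F_\pm$.

*Case $\eta>\eta_\phi$.* Here $p-q=\epsilon$, so $G'(0)=-\epsilon$. Also $G(t)\to\infty$ as $t\to\infty$, so $G$ has a minimizer $b>0$. Write $G(t)=\pi\phi(t)+(1-\pi)\phi(-t)$, where $\pi=p(1-\eta)+q\eta\in(1/2,1)$. Optimality gives subgradients $-d_\pm\in\partial\phi(\pm b)$ with $\pi d_+=(1-\pi)d_-$. They satisfy $d_+\le|\phi'(0)|\le d_-$ and $d_+<d_-$.

Put $u_\pm=(1-\eta)d_\pm-\eta d_\mp$. Then $-u_\pm\in\partial\psi(\pm b)$ and $pu_+=qu_-$. Since $\eta>0$ and $d_+<d_-$, we also have $u_->(1-2\eta)|\phi'(0)|=1$. Take $\lambda=qu_-$. Then $0\in\partial F_\pm(\pm b)$, which gives the first and third properties. Moreover, $F_-'(0)=q(u_--1)>0$, so $F_-(-b)<0$. Convexity gives the second property with $c_2=-F_-(-b)/b$.

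*Case $\eta<\eta_\phi$.* All slopes of $\psi$ lie in $[-U,-u]$, where $u=(1-\eta)S_+-\eta S_->0$ and $U=(1-\eta)S_--\eta S_+<\infty$. Substitution gives $u/(u+U)=\operatorname{err}_*$, so $pu-qU=\epsilon u$. Take $\lambda=pu$, $b=\infty$ and $c_2=\epsilon u$.

In both cases, $F_+$ has slope at least $-1$ on $[0,\infty)$, and $F_-$ has slope at most $\lambda$ on $(-\infty,0]$. Hence, for all $z$,
$$
\begin{aligned}
F_+(z)&\ge F_+(t)-(z-t)_+,\\
F_-(z)&\ge F_-(-t)+c_2t\,\mathbf 1\{z\ge0\}-\lambda(-z-t)_+ .
\end{aligned}\tag{3}
$$
When $t=b$, global minimality lets us drop both positive-part terms.

Now let $z=fh$ and $\chi=\lambda\rho/\beta$. The definition of $\bar r$ gives the identity
$$
(1+\beta)L(h)=\mathbb E_{P_+}F_+(z)+\mathbb E_{P_-}F_-(z)-\lambda\bar r(h)+\beta\,\mathbb E_Q[\psi(z)-\chi z].\tag{4}
$$
Choose $c_0$ so that $\lambda c_0\le1$. Then $\psi(z)-\chi z\ge-2\|h\|_\infty$, which we use when $t<b$. If $b<\infty$, also require $\lambda c_0$ to be less than the slope of $\psi$ at $+\infty$. Then $\psi(z)-\chi z\ge\psi(z)-\lambda c_0z_+\ge-M$ for a constant $M$. We use this when $t=b$, where $\beta M=(M/b)\beta t$.

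Finally, $\psi$ is Lipschitz on $[-b,b]$, or on $\mathbb R$ if $b=\infty$. Therefore
$$
(1+\beta)L(ts)\le F_+(t)+F_-(-t)+O(\beta t).
$$
Subtract this from (4) and apply (3), using $z=\pm sh$ on $P_\pm$. Dividing by $c_2t$ proves the claim. ∎

For kernels we need one further step. We restrict to a large subset of the cube on which one direction behaves like a constant and no direction is typically larger.

**Lemma A.5 (A nearly constant direction).** *Fix $\kappa$ and $\delta,\rho_0\in(0,1)$. There is $c_3>0$ such that the following holds for all large $n$ and every kernel model. There are a majority of literals, a $\rho$-witness for it with $0\le\rho\le\rho_0$, a unit vector $v$ and a level $a\in[\sqrt{\kappa/2},1]$ satisfying:*

1. *$|r(\langle w,\Phi\rangle)|\le e^{-c_3n}\|w\|$ for every $w$;*
2. *$\langle v,\Phi\rangle\ge a$ on the supports of $\mu_+$, $\mu_-$ and $Q$;*
3. *$\mathbb E_{\mu_\pm}(\langle v',\Phi\rangle-a)_+\le2\delta$ for every unit vector $v'$.*

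**Proof.** Since $X$ is finite, we may take the feature space to be finite-dimensional. A subset of $X$ *shatters* a set of coordinates if it realizes every sign pattern on them. A *cap of level $a$* is a set $\{x:\langle v,\Phi(x)\rangle\ge a\}$ with $\|v\|=1$.

Let $n_j=9^{-j}\lfloor n/2\rfloor$. Let $a_j$ be the largest level of a cap that shatters at least $n_j$ coordinates; the maximum exists by compactness. Fixing $\lceil n/2\rceil$ coordinates to $+1$ and using the linear part of $K$ shows that $a_0\ge\sqrt{\kappa/2}$. The sequence $a_j$ is nondecreasing and at most $1$. Thus $a_{j+1}\le a_j+\delta$ for some $j\le1/\delta$.

Take $a=a_j$ and a corresponding cap with direction $v$. Let $\ell$ be the largest odd integer with $2\ell\le n_j$. For large $n$, we have $\ell\ge n_j/3=\Omega_\delta(n)$. Select $2\ell$ shattered coordinates. For each pattern $y$ on them, select a point $\iota(y)$ of the cap with that pattern. Apply Lemma A.3 to $\Phi\circ\iota$ and push the witness forward by $\iota$. The target remains a majority of literals, and properties 1 and 2 follow.

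Suppose that the event $\{\langle v',\Phi\rangle>a+\delta\}$ has probability greater than $\delta$ under $\mu_+$ or $\mu_-$. Then its preimage under $\iota$ contains more than $\delta2^\ell$ points of some $\ell$-dimensional subcube. Sauer's lemma (1972) states that any subset of $\{\pm1\}^\ell$ with more than $\sum_{i<k}\binom\ell i$ points shatters $k$ coordinates. For $k=\lceil\ell/3\rceil$, this sum is $o(2^\ell)$. So the event shatters at least $\ell/3\ge n_{j+1}$ coordinates, contradicting $a_{j+1}\le a+\delta$.

The event therefore has probability at most $\delta$. Since $\langle v',\Phi\rangle-a\le1$, property 3 follows. ∎

**Proof of Theorem 3.3(a).** The slope of $\psi$ at $+\infty$ is zero. Hence $\psi$ is nonincreasing and $\psi(R)/R\to0$. Put $z=fh$. First-order optimality gives a function $u$ with $-u(x)\in\partial\psi(z(x))$ and $\mathbb E[u\,(fh'-z)]\le0$ for all $h'\in B_R$. Since $u\ge0$, taking $h'=Rg$ gives $\gamma R\,\mathbb Eu\le\mathbb E[uz]$.

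Where $z\le0$, we have $u\ge1$ and $uz\le0$. Where $0<z\le R$, convexity gives $uz\le-\psi(z)\le-\psi(R)$. Therefore $\gamma R\operatorname{err}(h)\le-\psi(R)$. ∎

**Proof of Theorem 3.3(b).** Constants in $O(\cdot)$ depend only on $(\phi,\eta,\epsilon)$. Fix a small $\beta$ and let $\rho_0=c_0\beta/4$.

*Construction.* Let $\ell$ be the largest odd integer with $2\ell+1\le n$. Write an input as $(s,y)$, where $s=x_1$ and $y$ consists of the next $2\ell$ coordinates. Fix any remaining coordinates to $+1$. Let $V'$ be the span of the functions $g(\pm1,\cdot)$ for $g\in\mathcal H$. It contains $1$ and has dimension at most $2|\mathcal H|$.

Apply Lemma A.3 with $\Psi$ an orthonormal basis of $V'$ under the uniform measure. For small $c$ and large $n$, this gives a target $f$ and a witness with $|r(g)|\le\rho_0\|g\|_\infty$ on $V'$. If $g\in V'$ has $\|g-f\|_\infty=1-\delta<1$, then $\delta\le fg\le2$, so
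$$
2\delta-2\rho_0\le r(g)\le2\rho_0 .
$$
Thus $\operatorname{dist}(f,V')\ge1-2\rho_0$. Lemma A.2 now gives a witness $(\mu_+,\mu_-,Q')$ with $\rho\le c_0\beta$ and zero residual on $V'$.

Under $P_\pm$, draw $y\sim(\mu_++\mu_-)/2$ and set $s=\pm f(y)$. Under $Q$, draw $y\sim Q'$ and an independent uniform $s$. Then $\bar r(h)$ is the average of the residuals of $h(1,\cdot)$ and $h(-1,\cdot)$, so it vanishes on $\operatorname{span}\mathcal H$. Define $\mathcal D$ by (1).

*Minimizers.* Put $t=\min(R,b)$, allowing $R=\infty$ when $b<\infty$. The predictor $ts$ is feasible, so $L(h)\le L(ts)$. If $t<b$, then $\|h\|_\infty\le t$ and $\Delta_t(h)\le\beta t$. In all cases, Lemma A.4 gives $P_-(fh\ge0)\le2C_0\beta$.

*Boosting.* Let $g\in\pm\mathcal H$ be the first direction chosen, and put $d=s-g$. Steepest descent gives $\mathbb E_{\mathcal D}[fd]\le0$. Since $|g|\le1$, we have $fd=\pm|d|$ on $P_\pm$. The identity $\bar r(d)=0$ gives $\mathbb E_{P_-}|d|\le\mathbb E_{P_+}|d|+2\rho$. Hence
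$$
0\ge p\,\mathbb E_{P_+}|d|-q\,\mathbb E_{P_-}|d|-2\beta\ge\epsilon\,\mathbb E_{P_+}|d|-\rho-2\beta .
$$
It follows that $\mathbb E_{\mathcal D}|g-s|=O(\beta)$. From the first line search onward, every iterate satisfies $L(h)\le L(bg)\le L(bs)+O(\beta)$. Lemma A.4 with $t=b$ gives $P_-(fh\ge0)=O(\beta)$.

A sufficiently small $\beta$ therefore gives (2) for all these predictors at once.

*Thresholds.* The labels are balanced under $P_-$. By (2), the events $\{f=1,\ h<0\}$ and $\{f=-1,\ h>0\}$ each have $P_-$-probability at least $1/2-\epsilon$. The predictor $h-\theta$ errs on the first if $\theta\ge0$ and on the second if $\theta\le0$. Its error is at least $q(1/2-\epsilon)/(1+\beta)\ge\frac12\operatorname{err}_*-\epsilon$. ∎

**Proof of Theorem 3.3(c).** Constants in $O(\cdot)$ may now also depend on $\kappa$, but not on the small parameter $\delta$. Apply Lemma A.5 with $\rho_0=c_0\delta$. Define $\mathcal D$ by (1) with $s\equiv1$, $P_\pm=\mu_\pm$ and $\beta=\delta$. Take $c=c_3/2$, and write $L(w)$ for $L(\langle w,\Phi\rangle)$.

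Properties 2 and 3 give
$$
\mathbb E_{\mu_\pm}|\langle v,\Phi\rangle-a|\le2\delta,\qquad \|\mathbb E_{\mu_\pm}\Phi-av\|^2\le(a+2\delta)^2-a^2\le8\delta.\tag{5}
$$
The second bound holds because each mean has norm at most $a+2\delta$ and inner product at least $a$ with $v$. For finite $t\in(0,b]$, the first bound and the Lipschitz continuity of $\psi$ on $\{|z|\le b\sqrt{2/\kappa}\}$ give
$$
L\big((t/a)v\big)\le L(ts)+O(\delta t).\tag{6}
$$

*Minimizers.* Put $t=\min(aR,b)$. The vector $(t/a)v$ is feasible, so $L(h)\le L(ts)+O(\delta t)$. If $t<b$, then $t=aR$, and property 3 gives $\Delta_t(h)\le5\delta R=O(\delta t)$. For large $n$ and $R\le e^{cn}$, property 1 gives $|r(h)|\le e^{-c_3n}R\le\delta t$. Lemma A.4 yields $P_-(fh\ge0)=O(\delta)$, which proves (2) for small $\delta$.

*Late iterates.* Now assume that $\eta>\eta_\phi$ and $\phi'$ is $\Lambda$-Lipschitz. Then $L(w)$ is convex and $\Lambda$-smooth. We use two standard facts for step sizes $\alpha\le1/\Lambda$. The map $w\mapsto w-\alpha\nabla L(w)$ is nonexpansive, and
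$$
L(w_i)\le L(w)+\frac{\|w\|^2}{2\tau}\qquad\text{for every }w.
$$
By nonexpansiveness the step lengths do not increase, so $\|w_i\|\le\tau\|\nabla L(0)\|\le\tau$. Take $w=(b/a)v$, and apply (6), property 1 and Lemma A.4 with $t=b$. For $\tau\le e^{cn}$, this gives $P_-(fh\ge0)=O(\delta+1/\tau)$. Hence there is a time $\tau_0$, independent of $\delta$, such that (2) holds for $\tau_0\le\tau\le e^{cn}$ whenever $\delta$ is small.

*Early iterates.* Consider the scalar recursion $t_0=0$, $t_{i+1}=t_i-\alpha a^2G'(t_i)$. Its update map is nondecreasing and fixes $b$, and $G'\le0$ on $[0,b]$. So $t_i$ is nondecreasing and stays in $[0,b]$. Since $G'\le-\epsilon/2$ on $[0,\epsilon/(2\Lambda)]$,
$$
t_i\ge\min\Big\{\frac{a^2\epsilon\tau}{2},\frac{\epsilon}{2\Lambda}\Big\}\ge c_4\tau\qquad(0<\tau\le\tau_0),
$$
where $c_4>0$ does not depend on $\delta$.

For $t\in[0,b]$, the two bounds in (5) give, in turn,
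$$
\begin{aligned}
\nabla L\big((t/a)v\big)&=p\psi'(t)\,\mathbb E_{\mu_+}\Phi-q\psi'(-t)\,\mathbb E_{\mu_-}\Phi+O(\delta)\\
&=aG'(t)\,v+O(\sqrt\delta).
\end{aligned}
$$
A gradient step from $(t_i/a)v$ therefore lands within $O(\alpha\sqrt\delta)$ of $(t_{i+1}/a)v$. Nonexpansiveness gives $\|w_i-(t_i/a)v\|=O(\tau\sqrt\delta)$.

By property 2, every $x$ in the support of $\mathcal D$ then satisfies
$$
\langle w_i,\Phi(x)\rangle\ge t_i-O(\tau\sqrt\delta)\ge\big(c_4-O(\sqrt\delta)\big)\tau>0
$$
for small $\delta$. Thus $P_-(fh\ge0)=0$ for $0<\tau\le\tau_0$. One choice of $\delta$ serves all three arguments, so they apply to the same distribution. ∎

## Appendix B: Proofs of Theorem 3.4 and Corollary 4.1

Here $\eta>\eta_\phi$, so $\psi(z)\to\infty$ as $|z|\to\infty$. Minimizers of $L$ over $V$ therefore exist. We keep the normalization of Appendix A.

**Proof of Theorem 3.4.** (a) Let $z_*>0$ minimize $\psi$, so that $\psi(z_*)<0$. Let $g\in V$ be a best approximation to $f$. Since $\operatorname{dist}(f,V)\le1$ and $\psi$ is Lipschitz on $[0,2z_*]$, every minimizer $h$ satisfies
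$$
L(h)\le L(z_*g)\le\psi(z_*)+O(\operatorname{dist}(f,V)).
$$
Since $\psi\ge0$ on $(-\infty,0]$, we also have $L(h)\ge\psi(z_*)+|\psi(z_*)|\operatorname{err}(h)$. Combining the two bounds proves (a).

(b) Take the witness from Lemma A.2, and define $\mathcal D$ by (1) with $s\equiv1$ and $P_\pm=\mu_\pm$. If $2\delta\le c_0\beta$, Lemma A.4 with $t=b$ gives $P_-(fh\ge0)\le C_0(\beta+\delta/b)$. Choosing $\beta$ and then $\delta$ small enough gives (2).

(c) Let $V$ attain $m_\epsilon(\mathcal F)$. Apply (b) with accuracy parameter $\epsilon'=(1/2-\epsilon)/2$, and let $\delta'$ be the resulting constant. Minimizers over $V$ do at least as well as every constant, and their error is at most $\epsilon<1/2-\epsilon'$. So every $f\in\mathcal F$ has $\operatorname{dist}(f,V)<1-\delta'$. Lemma A.1 gives $\operatorname{rk}(\mathcal F)\le m_\epsilon(\mathcal F)^J$ for a constant $J$.

Conversely, add the constant function to a space that attains $\operatorname{rk}(\mathcal F)$. Apply Lemma A.1 to make the distance small enough that (a) gives error at most $\epsilon$. The resulting space has dimension at most $(1+\operatorname{rk}(\mathcal F))^{J'}$ for a constant $J'$. ∎

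**Proof of Corollary 4.1.** A depth-$k$ tree is a polynomial of degree at most $k$, and every monomial of degree at most $k$ is computed by such a tree. The span $V$ of these trees is therefore the space of polynomials of degree at most $k$.

Take $\delta$ from Theorem 3.4(b). If $\operatorname{dist}(f,V)<1-\delta$, Lemma A.1 gives $\widetilde{\deg}(f)\le Jk$ for a constant $J$. So Theorem 3.4(b) applies whenever $k<\widetilde{\deg}(f)/J$. Conversely, Lemma A.1 shows that degree $O(\widetilde{\deg}(f))$ achieves any fixed approximation error, and Theorem 3.4(a) gives the second claim. ∎
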